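# The Measure of Disclosure: Limits of Data Reconstruction from Exact Gradients and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction attacks recover training samples from a gradient or from trained weights. Counting equations against unknowns suggests that recovering $B$ samples in dimension $d$ requires on the order of $Bd$ parameters. This count can fail: a ReLU network with $O(d)$ weights can expose a batch of any size. We prove that it is correct for every model that is a polynomial of bounded degree in the data, even when the attacker chooses the weights and sees the gradient exactly.

Our main theorem states that $p$ exact values of degree-$D$ polynomials of a Gaussian-perturbed signal carry at most $4pD\log(4P/p)$ nats about the signal, where $P$ is the total power in units of the noise. At low noise, a refined form of the bound is optimal within a factor of two. It follows that an attack can reach correlation $\alpha$ with only $O\big(\frac{pD}{\alpha^2d}\log\frac{8Bd}{p}\big)$ Gaussian samples, so the threshold for gradient inversion has order $Bd$ at fixed degree. Up to a logarithm, the same lower bound holds for trained weights that globally minimize a regularized polynomial loss. The proof measures the set of batches that share a given gradient, after extending this set to complex data.

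## 1 Introduction

Training data can often be read back from a model. There are attacks on the averaged gradients exchanged in federated learning [2, 5] and on the weights left by training [3]. In both settings they work best on large models and small datasets. Haim et al. [3] and Iurada et al. [4] explain this by counting: $B$ samples in $\mathbb R^d$ are $Bd$ unknowns, and $p$ parameters supply $p$ equations. Iurada et al. propose the threshold $p\approx Bd$ as a *law of data reconstruction*. They support it with experiments and with an identifiability theorem for random features above the threshold.

Privacy depends on the other half of this law, namely that no attack succeeds when $p\ll Bd$. When no noise is added to the release, counting shows only that the true dataset is not an isolated solution. The other solutions might all be close to it, or very improbable. The difficulty is that a single real number has room for an entire dataset.

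We approach the question through *data forging*. In their study of machine unlearning, Dixit, Hui and Saab [1] bound the measure of the set of batches whose gradient is near a target, using the mixed derivative of the loss in the data and the weights. They conclude that forgeries are rare. We apply the same idea to the small random fluctuations within the data. If these fluctuations spread the gradient over a sizeable part of its possible range, then few datasets can be told apart by their gradients. The main work is to compare the spread with the range when the mixed derivative is arbitrarily ill-conditioned.

### 1.1 Problem Setup

Let $f(w;x,y)$ be a loss with weights $w\in\mathbb R^p$, input $x\in\mathbb R^d$ and label $y$. Write $X=(x_1,\dots,x_B)\in\mathbb R^N$, where $N=Bd\ge2$. The weights and labels are fixed and known to the attacker. The batch gradient is
$$F(X)=\frac1B\sum_{i=1}^B\nabla_wf(w;x_i,y_i).$$
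Its derivative is the block matrix studied in [1, Section 5],
$$dF(X)=\frac1B\big[\,\nabla_x\nabla_wf(w;x_1,y_1)\,\big|\cdots\big|\,\nabla_x\nabla_wf(w;x_B,y_B)\,\big].$$
An attacker who sees $g=F(X)$ learns exactly that $X$ lies in the *forging set* $F^{-1}(g)$.

Unless stated otherwise, the $x_i$ are independent standard Gaussian vectors. An *attack* is any measurable map from the released information to a list of $K$ unit vectors in $\mathbb R^d$. Randomized attacks are covered by conditioning on their coins. For $0<\alpha\le1$, sample $i$ is *$\alpha$-recovered* if $\langle x_i,v\rangle\ge\alpha\sqrt d$ for some $v$ in the list. Let $\mathrm{Rec}_\alpha$ be the number of such samples. Our bounds on $\mathrm{Rec}_\alpha$ assume
$$1\le p\le N,\qquad \log(BK)\le\alpha^2d/8. \tag{1.1}$$
Some limit on $K$ is needed, since a long enough list succeeds by guessing.

### 1.2 Related Work and Contributions

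**Related Work.** Most guarantees concern successful reconstruction, either from gradients [6] or from weights [4, 7, 8]. The impossibility results closest to ours are of three kinds.

- Some require a randomized release, through differential privacy [11] or noise on the gradient [12].
- Some exhibit other solutions of the reconstruction equations [10], or show that the solutions locally form a manifold below a counting threshold [9, Proposition C.8]. Such statements do not bound the success of an attacker who knows the data distribution.
- Elkordy et al. [13] bound the leakage of a noiseless sum of updates. They assume that the updates are log-concave or have independent coordinates after whitening. These conditions are hard to verify for gradients, since the gradient of one sample ranges over a set of dimension at most $d$ for each label.

If each released number has $q$ bits, the leakage is trivially at most $pq$ bits. This gives nothing in exact arithmetic, where continuous nonlinear measurements are known to be very powerful on average [14]. We know of no earlier bound on approximate reconstruction that holds for all polynomial models in exact arithmetic.

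**Our Contributions.** Theorem 1 bounds the information carried by any polynomial map, with no assumption on its coefficients, rank or conditioning. Proposition 4 shows that the leading term is sharp within a factor of two. Theorem 2 deduces the necessity half of the law for gradients of polynomial models, and Proposition 2 matches it in order. Theorem 3 extends the lower bound to trained weights, with a logarithmic loss. For other smooth models we obtain a bound only under a non-degeneracy assumption (Proposition 3). For unrestricted ReLU networks the law is false (Proposition 1).

The proof of Theorem 1 must control the size of a polynomial image. The usual method [15] selects a critical point in each fiber, and Bézout's theorem then costs a factor exponential in $N$. That would give an information bound of order $N$, as large as the dataset. We avoid this loss by using complex fibers. The fact that complex varieties cannot have small volume goes back to Lelong [16], and Klartag [18] proved a Gaussian counterpart for their neighborhoods. We use the heat kernel comparison of Cheng, Li and Yau [17].

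**Paper Organization.** Section 2 gives two examples. Section 3 treats non-degenerate smooth losses, and Section 4 treats arbitrary polynomial maps. Sections 5 and 6 apply the result to gradients and trained weights. Section 7 lists open questions. The longer proofs are in the appendices.

### 1.3 Notation

Norms are Euclidean for vectors and operator norms for matrices. The closed ball of radius $r$ about the origin is $\mathcal B_r$. Logarithms are natural, $\mathsf I$ is mutual information, and $\mathcal H^k$ is Hausdorff measure. The vectors $Z,Z'$ are standard Gaussian in $\mathbb R^N$, and $G$ has density $\pi^{-N}e^{-\|z\|^2}$ on $\mathbb C^N$. They are independent of one another and of the signal $U$.

We use Bézout's theorem in the following form: $p$ polynomial equations of degree at most $D$ in $p$ real or complex unknowns have at most $D^p$ solutions at which the Jacobian is invertible.

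## 2 Motivation

**Counting parameters can fail.** The first example stores a batch in the digits of one partial derivative.

**Proposition 1.** *For all $B,d$ and $\delta>0$, there is a ReLU network with $O(d)$ weights for which one coordinate of $F(X)$ determines the sign vectors of all $B$ samples, up to order, with probability at least $1-\delta$.*

*Proof.* Put $s_j(x)=\big((x_j)_+-(x_j-\theta)_+\big)/\theta$, where $x_j$ denotes a coordinate of $x$ and $\theta=\delta/N$. With probability at least $1-\delta$, we have $s_j(x)=\mathbf 1\{x_j>0\}$ for every $j$ and every sample $x$. Let $\beta=1/(B+1)$, $a_0=1$, and
$$a_j=a_{j-1}-\big(1-\beta^{2^{j-1}}\big)(a_{j-1}+s_j-1)_+ .$$
On that event, $a_d=\beta^{\sum_j2^{j-1}s_j}$. Take the output $wa_d(x)$, the square loss and all labels equal to $1$. At $w=0$ the derivative in $w$ is $-\frac1B\sum_ia_d(x_i)$. The digits of this sum in base $B+1$ count the samples with each sign vector. ∎

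For large $d$, the normalized sign vector $\alpha$-recovers a sample for any fixed $\alpha<\sqrt{2/\pi}$. Thus some restriction on the model is necessary.

**Polynomial models can attain the count.** The second example combines two standard ideas, determination of an atomic measure by its moments [20] and generic projection [21].

**Proposition 2.** *If $B\le\binom{d+k}{k}$ and $p=Bd+1$, there is a model whose gradient has degree at most $2k+1$ in the data and almost surely determines the batch up to order.*

*Proof.* Let $m(x)$ list the monomials of degree at most $2k+1$, and put $m(X)=\sum_im(x_i)$. Let row $i$ of the matrix $H$ list the monomials of degree at most $k$ at $x_i$. Almost surely $H$ has full row rank. Let $\Lambda_j$ be the diagonal matrix of the $j$th coordinates of the samples.

The vector $m(X)$ determines $H^TH$ and every $H^T\Lambda_jH$. If $m(X')=m(X)$, it follows that $H'=QH$ with $Q$ orthogonal, and then that $Q^T\Lambda_j'Q=\Lambda_j$ for all $j$. The two families have the same joint eigenvalues, so the batches agree up to order.

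Now fix $X$ and consider matrices $A$ with $p$ rows. The pairs $(A,X')$ with $m(X')\ne m(X)$ and $Am(X')=Am(X)$ form a manifold of codimension $p>Bd$. Its projection to the space of matrices is therefore null. By Fubini's theorem, some $A$ avoids this projection for almost every $X$. The model $\langle w,Am(x)\rangle$, with square loss and labels $1$, has gradient $-Am(X)/B$ at $w=0$. ∎

## 3 Case Study: Non-degenerate Smooth Losses

For $0<\sigma^2\le1/2$, split the Gaussian batch into a signal and a fluctuation:
$$X=U+\sigma Z,\qquad U\sim\mathcal N\big(0,(1-\sigma^2)I_N\big). \tag{3.1}$$
An exact release typically has infinite mutual information with $X$. The following Fano-type lemma shows that it suffices to control the information about $U$.

**Lemma 1.** *Let the release $O$ be a function of $X$ and of randomness independent of $(U,Z)$. Let $O'$ be a random variable such that the laws of $(U,O)$ and $(U,O')$ are within $\delta$ in total variation. Then every attack on $O$ satisfies*
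$$\mathbb E\,\mathrm{Rec}_\alpha\le\frac{16}{\alpha^2d}\big(\mathsf I(U;O')+1\big)+2B\delta .$$

We first apply this under assumptions modeled on those of [1]. Let $0<\gamma\le L$.

**A1. (Regularity)** The map $F$ is continuously differentiable, and both $F$ and $dF$ are $L$-Lipschitz on $\mathcal B_{2N^2}$.

**A2. (Non-degeneracy)** With probability at least $1-\delta$, all $p$ singular values of $dF(X)$ are at least $\gamma$.

**Proposition 3.** *Under A1–A2, every attack on $F(X)$ satisfies, for an absolute constant $C$,*
$$\mathbb E\,\mathrm{Rec}_\alpha\le\frac{Cp}{\alpha^2d}\log\frac{NL}{\gamma}+2B\delta .$$

Both results are proved in Appendix A.

**Remark 1 (Chosen weights).** A server that chooses the weights, as in [5], can make $\gamma/L$ as small as it likes. A guarantee against such a server cannot rely on A2.

## 4 Leakage for polynomial loss functions

In this section $F:\mathbb R^N\to\mathbb R^p$ is any polynomial map of degree at most $D$, where $D\ge1$ and $1\le p\le N$. We extend it to $\mathbb C^N$. For a set $I$ of $p$ columns, let $\Delta_I$ be the corresponding minor of $dF$, and put
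$$J(z)=\Big(\sum_I|\Delta_I(z)|^2\Big)^{1/2}.$$
This is the product of the singular values of $dF(z)$. Lemmas 2–5 assume $J\not\equiv0$. Theorem 1 does not.

### 4.1 Volume bounds

The first lemma bounds the probability of forging a given set of gradients. Bézout's theorem replaces the covering argument of [1].

**Lemma 2.** *Let $X=u+Z$ with $u\in\mathbb R^N$ fixed. Then $F(X)$ has a density, and every Borel function $h\ge0$ satisfies*
$$\mathbb E\big[J(X)\,h(F(X))\big]\le A_1\int_{\mathbb R^p}h,\qquad A_1=\binom Np D^p(2\pi)^{-p/2}.$$

Thus the fluctuation spreads the gradient over a volume of at least about $J/A_1$. We next construct one reference density for all $u$. Real forging sets are unsuitable for this purpose because they can be small, as the level sets of $\|x\|^2$ show.

For a real regular value $g$ of the complex map $F$, define the *complex forging set*
$$V_g=\{z\in\mathbb C^N:F(z)=g\}.$$
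It is a closed complex submanifold of dimension $\ell=N-p$, or is empty. For $t>0$, define its weighted volume
$$\nu_t(g)=\int_{V_g}\frac{(\pi t)^{-\ell}e^{-\|z\|^2/t}}{J(z)}\,d\mathcal H^{2\ell}(z).$$
The critical values lie in a proper algebraic subset of $\mathbb C^p$. Hence $\nu_t$ is defined for almost every $g\in\mathbb R^p$.

**Lemma 3.** *The total mass of $\nu_t$ satisfies*
$$\int_{\mathbb R^p}\nu_t(g)\,dg\le A_2,\qquad A_2=\binom Np(2D)^p(\pi t)^{p/2}.$$

**Lemma 4.** *If $x\in\mathbb R^N$ and $F(x)$ is a regular value, then*
$$\log\nu_t(F(x))\ge-\frac{\|x\|^2}{t}-\mathbb E\log J\big(x+\sqrt t\,G\big).$$

Lemma 2 involves $J$ at real points, and Lemma 4 involves it at complex points. The last lemma compares the two, so that the size of $J$ cancels from the final bound.

**Lemma 5.** *Let $X=u+Z$ with $u\in\mathbb R^N$ fixed, and let $t\ge1$. Then*
$$\mathbb E\log J\big(X+\sqrt t\,G\big)-\mathbb E\log J(X)\le\frac{p(D-1)}2\log(4t).$$

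### 4.2 Information bounds

**Theorem 1.** *Let $F:\mathbb R^N\to\mathbb R^p$ be any polynomial map of degree at most $D$, with $p\le N$. Let $U$ be any random vector in $\mathbb R^N$ with finite second moment. For $\sigma>0$, put $P=N+\mathbb E\|U\|^2/\sigma^2$. Then*
$$\mathsf I\big(U;F(U+\sigma Z)\big)\le\frac{pD}2\log\frac{4P}p+2p\log\frac{eN}p+3p\log D+p. \tag{4.1}$$
*In particular,*
$$\mathsf I\big(U;F(U+\sigma Z)\big)\le4pD\log\frac{4P}{p}. \tag{4.2}$$

The proofs of Lemmas 2–5 and Theorem 1 are in Appendix B. For $D=1$, the leading term is the familiar $\frac p2\log(P/p)$ of a Gaussian channel. The theorem says that a measurement of degree $D$ is worth at most about $D$ linear ones. This dependence on the degree is necessary.

**Proposition 4.** *Fix $p$ and $D$, and let $\sigma\to0$. There are $N=O(\log(1/\sigma))$ and maps $F$ of degree at most $D$ such that, for $U$ uniform on $\{\pm1\}^N$,*
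$$\mathsf I\big(U;F(U+\sigma Z)\big)\ge(1-o(1))\,p\lceil D/2\rceil\log(1/\sigma).$$
*For these parameters, the right side of (4.1) is $(1+o(1))\,pD\log(1/\sigma)$.*

*Proof.* Let $k=\lceil D/2\rceil$ and $T(x)=c\int_0^x(1-s^2)^{k-1}ds$, normalized so that $T(1)=1$. Then $T$ is odd, its degree is $2k-1\le D$, and $c\le k$. For $|h|\le1$, it follows that $|T(1+h)-1|\le3^{k-1}|h|^k$.

Put $\eta=\sigma\log(1/\sigma)$, $m=\lfloor k\log_2(1/(3\eta))\rfloor$ and $N=pm$. Define
$$F_j(x)=\sum_{l=1}^m2^{-l}T(x_{jl}),\qquad 1\le j\le p.$$
With probability $1-o(1)$, all coordinates of $\sigma Z$ have size at most $\eta$. In that case $|F_j(U+\sigma Z)-F_j(U)|<(3\eta)^k\le2^{-m}$. The $2^m$ possible values of $F_j(U)$ are $2^{1-m}$ apart, so rounding recovers $U$. Fano's inequality gives the lower bound. The last assertion follows from $P=N(1+\sigma^{-2})$. ∎

## 5 Reconstruction analysis for batch gradients

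Suppose that $\nabla_wf(w;x,y)$ is a polynomial of degree at most $D$ in $x$. With the square loss, this covers networks built from linear or convolutional layers, polynomial activations, products of layers and unnormalized linear attention. The degree does not depend on the width, although it can grow exponentially with the depth.

**Theorem 2.** *For every such model and all weights and labels, every attack on the exact gradient $F(X)$ satisfies*
$$\mathbb E\,\mathrm{Rec}_\alpha\le\frac{80\,pD}{\alpha^2d}\log\frac{8Bd}p .$$

*Proof.* Take $\sigma^2=1/2$ in (3.1), so that $P=2N$. By (4.2), $\mathsf I(U;F(X))+1\le5pD\log(8N/p)$. Apply Lemma 1 with $O'=O=F(X)$. ∎

**Remark 2 (Order of the threshold).** For fixed $D$ and $\alpha$, the expected fraction of recovered samples tends to zero whenever $p/(Bd)\to0$. Proposition 2 recovers all samples at $p=Bd+1$, provided $B\le\binom{d+k}k$ with $k=\lfloor(D-1)/2\rfloor$. In this range the threshold therefore has order $Bd$, with no logarithmic gap.

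The factor $\alpha^{-2}$ is also needed. Applied to the first $\lceil2\alpha^2d\rceil$ coordinates, Proposition 2 $\alpha$-recovers most of a batch of size about $p/(2\alpha^2d)$, when $\alpha^2\le1/2$ and $\alpha^2d$ is large.

The signal need not be Gaussian. For example, it can be a natural image observed through a noisy sensor.

**Corollary 1.** *Let the pairs $(u_i,y_i)$ be independent, with arbitrary laws satisfying $\mathbb E\|u_i\|^2\le d$. Let $X=U+\sigma Z$ and $p\le Bd$. Then*
$$\frac1B\sum_{i=1}^B\mathsf I\big(u_i;F(X)\mid y_1,\dots,y_B\big)\le\frac{4pD}B\log\frac{4Bd(1+\sigma^{-2})}p .$$

*Proof.* Given the labels, the $u_i$ are independent, so the sum is at most the conditional information about $U$. Apply (4.2) conditionally, followed by Jensen's inequality. ∎

## 6 Reconstruction analysis for trained weights

Let the training loss $\mathcal L(w;X)\ge0$ be a polynomial in $(w,X)$ of total degree at most $D$. Suppose that the absolute values of its coefficients sum to at most $M$, where $M\ge1$. We do not assume convexity. Training returns
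$$\hat w\in\arg\min_{w\in\mathbb R^p}\Big\{\mathcal L(w;X)+\tfrac12\|w-w_0\|^2\Big\},\qquad w_0\sim\mathcal N(0,I_p), \tag{6.1}$$
with $w_0$ independent of the data. This is weight decay toward a random initialization. Other positive decay strengths and initialization scales reduce to (6.1) by rescaling, which changes only $M$. The attacker sees both $w_0$ and $\hat w$ exactly, so none of the training randomness is secret.

**Theorem 3.** *There is a constant $C_D$, depending only on $D$, such that every attack on $(w_0,\hat w)$ satisfies*
$$\mathbb E\,\mathrm{Rec}_\alpha\le\frac{C_D\,p\log(MBd)}{\alpha^2d}.$$

The proof is in Appendix C. Although $\hat w$ is not a polynomial in $X$, stationarity gives $w_0=\hat w+\nabla_w\mathcal L(\hat w;X)$. We may therefore reveal $\hat w$ first and regard $w_0$ as a gradient release. The first step is controlled by the change of variables used for objective perturbation [19], together with the contact sets of the Alexandrov–Bakelman–Pucci method. Theorem 1 controls the second step.

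**Remark 3 (Tightness).** For fixed $D$ and $\alpha$, and $M$ polynomial in $Bd$, recovering a constant fraction of the samples requires $p=\Omega(Bd/\log(Bd))$. This is tight up to the logarithm. With $A$ and $m$ as in Proposition 2, the loss $\frac12\sum_i\|w-Am(x_i)\|^2$ gives $(B+1)\hat w-w_0=Am(X)$, which determines the data.

## 7 Conclusions and Future Work

For polynomial models of bounded degree, the parameter count behind the law of data reconstruction limits every attack on the gradient, whatever the weights and the numerical precision. Up to a logarithm, it also limits attacks on the minimizers in (6.1). For unrestricted ReLU networks it imposes no such limit.

Our results leave several questions open. One is whether A2 holds, with a moderate value of $\log(L/\gamma)$, for standard non-polynomial networks at typical weights. Another is whether Theorem 3 extends to arbitrary stationary points, and whether its logarithm can be removed. Finally, the best coefficient of $p\log(1/\sigma)$ in Theorem 1 lies between $\lceil D/2\rceil$ and $D$, and we do not know its value.

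## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 1

The Gaussian vector $\xi=U-(1-\sigma^2)X$ is centered and uncorrelated with $X$. It is therefore independent of $(X,O)$. Let $E_i$ be the event that some listed vector $v$ satisfies
$$\langle u_i,v\rangle\ge(1-\sigma^2)\alpha\sqrt d .$$
If $v$ recovers $x_i$, then $\langle\xi_i,v\rangle\ge0$ with conditional probability $1/2$, and in that case $E_i$ occurs. Hence $\mathbb E\,\mathrm{Rec}_\alpha\le2\sum_i\mathbb P(E_i)$.

Let $E_i'$ be the same event when the attack is run on $O'$, extending the attack arbitrarily if necessary. Then $\mathbb P(E_i)\le\mathbb P(E_i')+\delta$. Put $\beta=\alpha^2d/8$. For a fixed list, the event has probability at most $Ke^{-(1-\sigma^2)\alpha^2d/2}\le Ke^{-2\beta}$. The Donsker–Varadhan inequality, applied to $\beta\mathbf 1_{E_i'}$, gives
$$\beta\,\mathbb P(E_i')\le\mathsf I(u_i;O')+\log(1+Ke^{-\beta}).$$
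Independence of the $u_i$ gives $\sum_i\mathsf I(u_i;O')\le\mathsf I(U;O')$, and (1.1) gives $BKe^{-\beta}\le1$. Summing over $i$ proves the lemma. ∎

### A.2 Proof of Proposition 3

We first record a simple bound. Suppose that, given $U$, the law of $O'$ consists of an atom at a symbol $\bot$ and a density at most $h$ on a fixed set of volume $v$. Comparing with the equal mixture of that atom and the uniform law on the set gives
$$\mathsf I(U;O')\le\log\big(2\max\{1,hv\}\big). \tag{A.1}$$

Put $R=N^2$ and $\sigma=\gamma/(8LR)$. Let $O'=F(X)$ if $\|U\|\le R$, $\|Z\|\le R$, and all singular values of $dF(U)$ are at least $\gamma/2$. Otherwise let $O'=\bot$. The first two conditions imply $\|dF(X)-dF(U)\|\le\gamma/8$. By A2 and Markov's inequality, $\mathbb P(O'=\bot)\le\delta+2N^{-3}$.

Fix an admissible $U$, and let $E$ be the row space of $dF(U)$. Condition also on the component of $Z$ orthogonal to $E$. On the convex set where $\|Z\|\le R$, the map from the $E$-component of $Z$ to $F(X)$ multiplies distances by at least
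$$\sigma(\gamma/2-\gamma/8)\ge\sigma\gamma/4 .$$
The continuous part of the law of $O'$ thus has density at most $(4/(\sigma\gamma))^p$. It is supported within distance $2LR$ of $F(0)$. By (A.1),
$$\mathsf I(U;O')\le\log2+p\log\frac{16LR}{\sigma\gamma}\le Cp\log\frac{NL}\gamma .$$
Lemma 1 finishes the proof, since $4BN^{-3}\le4p/(\alpha^2d)$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 2

Fix $I$ and condition on the coordinates outside $I$. The remaining coordinates have density at most $(2\pi)^{-p/2}$. The area formula and Bézout's theorem give
$$\int_{\mathbb R^I}|\Delta_I|\,h(F)\,dx_I=\int_{\mathbb R^p}h(g)\,\#\{x_I:F=g,\ \Delta_I\ne0\}\,dg\le D^p\int h .$$
Sum over $I$ and use $J\le\sum_I|\Delta_I|$. Since $J(X)>0$ almost surely, taking $h$ to be the indicator of a null set shows that $F(X)$ has a density. ∎

### B.2 Proof of Lemma 3

Write $z=(\zeta,z')\in\mathbb C^I\times\mathbb C^{I^c}$. The tangent space of $V_g$ is $\ker dF$. By the identity for complementary minors, its projection onto $\mathbb C^{I^c}$ has real Jacobian $|\Delta_I|^2/J^2$. These numbers sum to one over $I$. The area formula and the bound $J\ge|\Delta_I|$ therefore give
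$$\nu_t(g)\le\sum_I\int_{\mathbb C^{I^c}}(\pi t)^{-\ell}e^{-\|z'\|^2/t}\sum_{\substack{\zeta:\ F(\zeta,z')=g\\ \Delta_I(\zeta,z')\ne0}}\frac{e^{-\|\zeta\|^2/t}}{|\Delta_I(\zeta,z')|}\,dz'. \tag{B.1}$$

Fix $I$ and $z'$, and let
$$\Sigma=\{\zeta\in\mathbb C^I:\operatorname{Im}F(\zeta,z')=0,\ \Delta_I(\zeta,z')\ne0\}.$$
Near each point of $\Sigma$, the map $F(\cdot,z')$ is biholomorphic. Hence $\Sigma$ is a real $p$-dimensional manifold, and $F(\cdot,z')$ maps it to $\mathbb R^p$ by a local diffeomorphism. The pullback of $dg_1\wedge\dots\wedge dg_p$ is $\Delta_I\,d\zeta_1\wedge\dots\wedge d\zeta_p$. The inner sum in (B.1), integrated over real $g$, is therefore
$$\int_\Sigma e^{-\|\zeta\|^2/t}\,|d\zeta_1\wedge\dots\wedge d\zeta_p|. \tag{B.2}$$

Expand this form into $2^p$ terms. Each is a unimodular multiple of $d\xi_1\wedge\dots\wedge d\xi_p$, where $\xi_j$ is either $\operatorname{Re}\zeta_j$ or $\operatorname{Im}\zeta_j$. Consider a point at which such a term is nonzero on the tangent space of $\Sigma$. There the $p$ real equations $\operatorname{Im}F=0$ have invertible Jacobian in the other $p$ real coordinates. By Bézout's theorem, at most $D^p$ such points share a value of $\xi$.

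Since $\|\zeta\|\ge\|\xi\|$, the integral (B.2) is at most
$$2^pD^p\int_{\mathbb R^p}e^{-\|\xi\|^2/t}d\xi=(2D)^p(\pi t)^{p/2}.$$
The weight in $z'$ integrates to one, and there are $\binom Np$ sets $I$. ∎

### B.3 Proof of Lemma 4

Put $V=V_{F(x)}$. Let $(z_s)$ be the diffusion on $V$ with generator $\frac14\Delta_V$, started at $x$, where $\Delta_V$ is the Laplace–Beltrami operator. If $\ell=0$, take $z_s=x$.

A complex submanifold is minimal. Thus $\Delta_V$, applied to an ambient function, is the trace of its ambient Hessian on the tangent space. In particular, the real coordinates of $z_s$ are local martingales whose quadratic variations grow at a bounded rate. As $V$ is closed, the diffusion does not explode, and $\mathbb Ez_t=x$.

*Step 1: the heat kernel.* On a properly embedded minimal submanifold of Euclidean space of real dimension $2\ell$, the transition density from $x$ is at most
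$$\phi_t(z)=(\pi t)^{-\ell}e^{-\|z-x\|^2/t}.$$
This is the comparison theorem of [17], applied to an exhaustion by compact domains. To check the normalization, put $r=\|z-x\|$. Then $\Delta_Vr^2=4\ell$, so
$$\big(\partial_t-\tfrac14\Delta_V\big)\phi_t=\frac{r^2}{t^2}\big(1-\|\nabla_Vr\|^2\big)\phi_t\ge0 .$$
Thus $\phi_t$ is a nonnegative supersolution with initial value $\delta_x$.

For $\varepsilon>0$, let $\psi=\frac12\log(J^2+\varepsilon)$. The comparison and Jensen's inequality give
$$\nu_t(F(x))\ge\mathbb E\exp\Big(\frac{\|z_t-x\|^2-\|z_t\|^2}t-\psi(z_t)\Big)\ge\exp\Big(-\frac{\|x\|^2}t-\mathbb E\psi(z_t)\Big). \tag{B.3}$$
Here we used $\|z-x\|^2-\|z\|^2=\|x\|^2-2\langle x,\operatorname{Re}z\rangle$ and $\mathbb Ez_t=x$.

*Step 2: comparison with the ambient Gaussian.* The function $\psi$ is the logarithm of the norm of a holomorphic vector, so it is plurisubharmonic. It is smooth and bounded below, and it and its derivatives have at most polynomial growth. Put $\psi_s(z)=\mathbb E\psi(z+\sqrt s\,G)$. Then $\psi_s$ is plurisubharmonic and $\partial_s\psi_s=\frac14\Delta\psi_s$, where $\Delta$ is the ambient Laplacian.

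The difference $\Delta\psi_s-\Delta_V\psi_s$ is the trace of the Hessian on the normal space of $V$. That space is a complex subspace, so the trace is nonnegative. By Itô's formula, $\psi_{t-s}(z_s)$ is a local supermartingale on $[0,t]$. It is bounded below, and hence
$$\mathbb E\psi(z_t)\le\psi_t(x).$$
Substitute this in (B.3) and let $\varepsilon\downarrow0$, using monotone convergence. ∎

### B.4 Proof of Lemma 5

Both expectations are finite, because the logarithm of the modulus of a nonzero polynomial is integrable under a non-degenerate Gaussian law. Put $q=p(D-1)$, which bounds the degree of every $\Delta_I$. For $\theta\in\mathbb C$, define
$$X_\theta=u+Z\cos\theta+Z'\sin\theta .$$
By rotation invariance of $(Z,Z')$, the law of $X_\theta$ depends only on $\operatorname{Im}\theta$. For real $\theta$, it is the law of $X$. Choose $\tau>0$ with $\sinh^2\tau=t/2$. Then $X_{i\tau}=u+Z\cosh\tau+iZ'\sinh\tau$ has the law of $X+\sqrt t\,G$.

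For fixed $Z,Z'$, the minors are trigonometric polynomials in $\theta$ of degree at most $q$. Thus there is a vector $Q$ of ordinary polynomials with
$$\big(\Delta_I(X_\theta)\big)_I=e^{-iq\theta}Q(e^{i\theta}).$$
The function $\log\|Q\|$ is subharmonic. Its mean on the circle of radius $e^{-\tau}$ is therefore at most its mean on the unit circle. This gives
$$\frac1{2\pi}\int_0^{2\pi}\log J(X_{\theta+i\tau})\,d\theta\le q\tau+\frac1{2\pi}\int_0^{2\pi}\log J(X_\theta)\,d\theta .$$
Take expectations and use
$$e^{2\tau}=\big(\sqrt{t/2}+\sqrt{1+t/2}\big)^2\le2(1+t)\le4t .\qquad∎$$

### B.5 Proof of Theorem 1

Rescaling $F$ and $U$, we may assume $\sigma=1$. Then $X=U+Z$ satisfies $\mathbb E\|X\|^2=P$. Put $t=P/p\ge1$.

*Step 1: full rank.* Suppose $J\not\equiv0$. Condition on $U=u$, and let $h_u$ be the density of $F(X)$. Jensen's inequality and Lemma 2, with $h=h_u$, give
$$\mathbb E\log h_u(F(X))\le\log A_1-\mathbb E\log J(X).$$
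Almost surely $F(X)$ is a regular value. Lemmas 4 and 5 then give
$$-\mathbb E\log\nu_t(F(X))\le\frac{\|u\|^2+N}t+\mathbb E\log J(X)+\frac{p(D-1)}2\log(4t).$$
When these inequalities are added, the terms in $J$ cancel.

By Lemmas 3 and 4, $\nu_t$ has positive mass at most $A_2$. Let $\bar\nu$ be its normalization, which does not depend on $u$. Mutual information is at most the average divergence from any fixed law, so
$$\mathsf I(U;F(X))\le\mathbb E\,\mathrm{KL}(h_U\|\bar\nu)\le\log(A_1A_2)+p+\frac{p(D-1)}2\log(4t).$$
Since $A_1A_2=\binom Np^2D^{2p}(2t)^{p/2}$ and $\binom Np\le(eN/p)^p$, this proves (4.1) with $2p\log D$ in place of $3p\log D$.

*Step 2: arbitrary rank.* Suppose $dF$ has generic rank $r<p$. If $r=0$, then $F$ is constant and there is nothing to prove. Otherwise choose a coordinate projection $\pi$ such that $F'=\pi\circ F$ has $r$ coordinates and generic rank $r$.

The Zariski closure $\mathcal Y$ of $F(\mathbb C^N)$ is irreducible of dimension $r$. Choose a complex affine $r$-plane $\Pi$ on which $F'$ has generic rank $r$. The constructible set $F(\Pi)$ has dimension $r$, so it contains $\mathcal Y\setminus\mathcal Y_0$ for some algebraic set $\mathcal Y_0$ of smaller dimension.

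Both $\pi(\mathcal Y_0)$ and the critical values of $F'|_\Pi$ lie in a proper algebraic subset of $\mathbb C^r$. For $g'$ outside this subset, every point of $\mathcal Y\cap\pi^{-1}(g')$ is the image of a solution of $F'|_\Pi=g'$ with invertible Jacobian. There are at most $D^r$ such points. By Lemma 2, $F'(X)$ has a density and avoids the exceptional subset almost surely. Hence
$$\mathsf I(U;F(X))\le\mathsf I(U;F'(X))+r\log D .$$
Append $p-r$ coordinate functions to $F'$ to obtain a map of generic rank $p$. This cannot decrease the information, and Step 1 now proves (4.1).

Finally, $\log(4P/p)\ge\max\{\log(eN/p),\log4\}$ and $3\log D+1\le2D\le\frac32D\log4$. These inequalities turn (4.1) into (4.2). ∎

## Appendix C Proof of Theorem 3

Put $R=N^2$ and $W=8MR^D$. On $\mathcal B_W\times\mathcal B_R$, let $\Gamma\ge1$ bound $\|\nabla_w^2\mathcal L\|$ and the Lipschitz constants, in the data, of $\nabla_w\mathcal L$ and $\nabla_w^2\mathcal L$. Every partial derivative of order at most three is bounded there by $MD^3W^D$. We may thus take $\log\Gamma\le C_D\log(MN)$, where the value of $C_D$ may change from line to line. Set
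$$\sigma=\frac1{2N^3R^2(W+1)\Gamma},\qquad a=\Gamma\sigma R,\qquad b=a(W+1).$$
Then $a\le b\le1/2$ and $2Rb=N^{-3}$. Decompose $X$ as in (3.1).

Write $\Phi_x(w)=\mathcal L(w;x)+\frac12\|w\|^2$, so that (6.1) minimizes $\Phi_X(w)-\langle w_0,w\rangle$. If $\|x\|,\|w_0\|\le R$ and $\|w\|\ge W$, then
$$\Phi_x(w)-\tfrac a2\|w\|^2-\langle w_0,w\rangle\ge\tfrac14\|w\|^2-R\|w\|>MR^D\ge\Phi_x(0). \tag{C.1}$$
So the minimizers lie in the interior of $\mathcal B_W$, with or without the term $-\frac a2\|w\|^2$.

*Step 1: the law of a minimizer.* Let $\Phi$ be smooth. Its contact set $\mathcal C(\Phi)$ consists of the interior points of $\mathcal B_W$ whose tangent plane lies below $\Phi$ on $\mathcal B_W$. The Hessian is positive semidefinite on this set.

The minimizer of $\Phi(w)-\langle w_0,w\rangle$ over $\mathcal B_W$ is unique for almost every $w_0$, because the convex conjugate is differentiable almost everywhere. An interior point $w$ is a minimizer exactly when $w\in\mathcal C(\Phi)$ and $\nabla\Phi(w)=w_0$. By the area formula, the interior part of the law of the minimizer has density
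$$q_\Phi(w)=\varphi(\nabla\Phi(w))\,\det\nabla^2\Phi(w)\,\mathbf 1_{\mathcal C(\Phi)}(w),$$
where $\varphi$ is the standard Gaussian density.

For $\|x\|\le R$, let $\mathcal Q_x$ have density $q_{\Phi_x}$, with its remaining mass at $\bot$. For other $x$, let it be the point mass at $\bot$. By (C.1), if $\|x\|\le R$, the law of $\hat w$ given $X=x$ is within $\mathbb P(\|w_0\|>R)\le N^{-3}$ of $\mathcal Q_x$ in total variation.

*Step 2: stability in the data.* Let $\|x\|,\|u\|\le R$ and $\|x-u\|\le\sigma R$. Put $\Phi=\Phi_x-\frac a2\|\cdot\|^2$. Both $\Phi_x-\Phi$ and $\Phi_u-\Phi$ are convex on $\mathcal B_W$, and their gradients have norm at most $b$.

Adding a convex function preserves contact points and does not decrease the Hessian determinant at them. Also, $\varphi(v+h)\ge(1-2Rb)\varphi(v)$ when $\|v\|\le R$ and $\|h\|\le b$. Therefore
$$\min\{q_{\Phi_x},q_{\Phi_u}\}\ge(1-N^{-3})\,q_\Phi\,\mathbf 1\{\|\nabla\Phi\|\le R\}.$$
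By (C.1), the right side has integral $(1-N^{-3})\,\mathbb P(\|w_0\|\le R)$. So $\mathcal Q_x$ and $\mathcal Q_u$ are within $2N^{-3}$ in total variation.

*Step 3: the information bound.* By stationarity, the release is
$$O=\big(\hat w,\nabla\Phi_X(\hat w)\big).$$
Given $(U,Z)$, draw $w'$ from $\mathcal Q_U$. Let $O'=(w',\nabla\Phi_X(w'))$, with $O'=\bot$ when $w'=\bot$. Except with probability $3N^{-3}$, each of $X,U,Z$ has norm at most $R$. Steps 1 and 2 then show that the laws of $(U,Z,\hat w)$ and $(U,Z,w')$ are within $6N^{-3}$ in total variation. The same holds for $(U,O)$ and $(U,O')$.

The densities $q_{\Phi_u}$ are at most $(\Gamma+1)^p$, so (A.1) gives
$$\mathsf I(U;w')\le\log2+p\log\big(2W(\Gamma+1)\big).$$
The vector $Z$ is independent of $(U,w')$. For fixed $w'\ne\bot$, the map $x\mapsto\nabla\Phi_x(w')$ is a polynomial of degree at most $D$. Applying (4.2) conditionally on $w'$, and then Jensen's inequality, yields
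$$\mathsf I(U;O'\mid w')\le4pD\log\frac{4N}{p\sigma^2}.$$
By the chain rule, $\mathsf I(U;O')\le C_D\,p\log(MN)$. Lemma 1 with $\delta=6N^{-3}$ proves the theorem, since $2B\delta\le12p/(\alpha^2d)$. ∎

## References

1. R. Dixit, Y. Hui and R. Saab. The measure of deception: An analysis of data forging in machine unlearning. arXiv:2509.05865, 2025.
2. L. Zhu, Z. Liu and S. Han. Deep leakage from gradients. *NeurIPS*, 2019.
3. N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.
4. L. Iurada, S. Bombari, T. Tommasi and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
5. L. Fowl, J. Geiping, W. Czaja, M. Goldblum and T. Goldstein. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.
6. Z. Wang, J. D. Lee and Q. Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.
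7. Y. Shen, Z. Wang, J. Qian and Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
8. E. Tansley, R. Makhlouf, E. Massart and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
9. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583, 2026.
10. Y. Refael, G. Smorodinsky, O. Lindenbaum and I. Safran. No prior, no leakage: Revisiting reconstruction attacks in trained neural networks. Preprint, 2025.
11. B. Balle, G. Cherubin and J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.
12. S. Liu, Z. Wang, Y. Chen and Q. Lei. Data reconstruction attacks and defenses: A systematic evaluation. *AISTATS*, 2025.
13. A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis and S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? *Proceedings on Privacy Enhancing Technologies*, 2023.
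14. B. Z. Kacewicz and G. W. Wasilkowski. How powerful is continuous nonlinear information for linear problems? *Journal of Complexity* 2, 1986.
15. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
16. P. Lelong. Intégration sur un ensemble analytique complexe. *Bulletin de la Société Mathématique de France* 85, 1957.
17. S.-Y. Cheng, P. Li and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *American Journal of Mathematics* 106, 1984.
18. B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis* 28, 2018.
19. K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12, 2011.
20. R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society* 119, 1996.
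21. T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
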